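# The Worst-Case Price of Invariant Controllers for Linearized Frequency Regulation under Variable Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertia of a grid with many converter-based resources switches at times that its operator cannot predict. Invariant controllers have been trained to imitate the clairvoyant linear-quadratic regulator (LQR), which knows the whole switching signal. They come with guarantees on stability but not on cost. This paper bounds the cost of invariance. We consider linearized lossless swing dynamics with an input at every node, whose inertia modes include a largest one and its multiple by $1/\kappa<1$. Input weights are inversely proportional to the largest inertias, the state weight is block diagonal, and the frequency weight dominates the droop. We show that one constant gain, given by one Riccati equation, has worst-case cost within a factor $C(\kappa)$ of the worst-case cost of the clairvoyant LQR, from every initial state. The factor is large, but it does not depend on the network or the weights. Both costs are comparable to the LQR cost at the largest inertia plus an explicit term in the square root of the Laplacian. For state weights proportional to the largest inertias, we give a communication radius that preserves the guarantee. Its order is necessary for translation-invariant gains on undamped rings.

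## I. Introduction

A constant feedback gain is the simplest frequency controller for a grid whose inertia changes. It does not estimate the inertia, forecast it, or adapt to it. An operator who deploys such a gain should know how much a controller with all of these abilities could save, and whether the saving grows with the size or stiffness of the grid. This paper studies that question for the worst-case quadratic cost.

*Literature Review:* The switched model of variable inertia comes from [2], and [3] learns an invariant gain for it. Our starting point is the work of Srivastava, Hidalgo-Gonzalez and Cortés [1]. They fit a gain to LQR trajectories computed for known switching sequences, subject to a common quadratic Lyapunov function. They prove that this nonconvex problem is feasible, even with a local gain. They do not bound the closed-loop cost, and they leave open the efficient design of distributed gains that account for optimality.

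Later work gives stability under bounds on the growth rate of inertia [4], distributed allocation of virtual inertia [5], and online switching among learned controllers [6]. For general switched systems, [7] synthesizes robust policies by matrix inequalities. For time-invariant networks, [8] bounds the communication needed for near-optimal LQR. We are not aware of a network-independent comparison between invariant and clairvoyant control under variable inertia.

Several of our tools are classical. That an LQR designed for the largest inertia tolerates smaller ones is the gain margin of [9], used for manipulators in [10]. Multiscale resonance in wave equations with time-dependent coefficients goes back to [11]. Ghisi and Gobbino [12] identified the square root of the elastic operator as the critical damping for their well-posedness. We also use growth of random matrix products [13], fractional moments as in localization theory [14], and averaging with Hardy's inequality as in the theory of traces [15].

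*Statement of Contributions:* All results concern the fully actuated linear model under Assumptions 1 and 2 below. Our main result, Theorem III.4, is a converse to the gain-margin design. Its guaranteed cost cannot be improved in the worst case by more than a factor $C(\kappa)$, even by a nonlinear controller that knows the future. The theorem also determines the worst-case cost up to such a factor. The general constant is too large for numerical use, and we obtain factors 3 and 10 in two special cases.

For state weights proportional to the largest inertias, we then give an explicit distributed gain with the same type of guarantee. Finally, we prove two limitations on undamped networks. No causal controller matches the clairvoyant LQR signal by signal within a factor independent of the weights. Also, the order of our communication radius cannot be reduced among translation-invariant gains on rings.

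## II. Problem Formulation

Consider¹ a network with $n$ nodes and at least one line. As in [1], the state $x=(\theta;\omega)\in\mathbb R^{2n}$ obeys
$$\dot\theta=\omega,\qquad M(t)\dot\omega=u-L\theta-D\omega. \tag{1}$$
Here $L$ is the susceptance-weighted Laplacian and $D\succeq0$ is the diagonal droop matrix. A *signal* $M(\cdot)$ is piecewise constant, with finitely many switches on bounded intervals. It takes values in a compact set $\mathcal M$ of positive definite diagonal matrices. The cost is
$$J(x_0,M,u)=\int_0^\infty\big(x^\top Qx+u^\top Ru\big)\,dt .$$
The clairvoyant LQR achieves $J^*(x_0,M)=\inf_uJ(x_0,M,u)$. We compare
$$V^*(x_0)=\sup_MJ^*(x_0,M),\qquad V_K(x_0)=\sup_MJ(x_0,M,Kx).$$
Every controller has worst-case cost at least $V^*$, whatever information it uses. The *price* of the invariant controller $u=Kx$ is
$$\rho(K)=\sup_{x_0\ne0}V_K(x_0)/V^*(x_0)\ \ge1 .$$

¹ We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(0,\infty)$. The symbol $\preceq$ is the semidefinite order, and $(x;y)$ stacks two vectors.

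**Assumption 1** *(Inertia modes):* There are $\bar M\in\mathcal M$ and $\kappa>1$ such that $\bar M/\kappa\in\mathcal M$ and $M\preceq\bar M$ for all $M\in\mathcal M$.

**Assumption 2** *(Weights):* $R=r_0\bar M^{-1}$ with $r_0>0$, and $Q=\operatorname{diag}(Q_1,Q_2)$ with $Q_1,Q_2\succ0$ and $DRD\preceq Q_2$.

Assumption 1 covers nodes that switch independently in intervals $[\underline m_i,\bar m_i]$, with $\underline m_i\le\bar m_i/\kappa$ arbitrarily small. The matrices $Q_1,Q_2$ may be dense and need not commute with $L$. The modes and weights simulated in [1] satisfy both assumptions with $\kappa=3$, provided the droop coefficients are at most 100.

Replace $\theta,\omega,u$ by $\bar M^{1/2}\theta,\ \bar M^{1/2}\omega,\ \bar M^{-1/2}u$, and divide the cost by $r_0$. This preserves prices and sparsity patterns, and turns $L$ into $\bar M^{-1/2}L\bar M^{-1/2}$. From now on, therefore,
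$$\bar M=R=I,\qquad L=L^\top\succeq0,\qquad D^2\preceq Q_2 .$$
Let $\Omega^2>0$ be the largest eigenvalue of $L$. Define the *nominal cost* and the *switching cost* by
$$V_{\rm nom}(x_0)=J^*(x_0,I),\qquad V_{\rm sw}(x_0)=\theta_0^\top L^{3/2}\theta_0+\omega_0^\top L^{1/2}\omega_0 .$$

Fix an orthonormal eigenbasis of $L$. A subscript $\nu\ge0$ denotes the component along a basis vector with eigenvalue $\nu^2$. With $E_\nu=\nu^2\theta_\nu^2+\omega_\nu^2$, we have $V_{\rm sw}(x_0)=\sum_\nu\nu E_\nu(0)$. The total regulating power $v=u-D\omega$ satisfies
$$\|v\|^2\le2\|u\|^2+2\|D\omega\|^2\le2J. \tag{2}$$
When $M(t)=I/\gamma(t)$ for a scalar $\gamma$, each component obeys
$$\ddot\theta_\nu=\gamma\,(v_\nu-\nu^2\theta_\nu). \tag{3}$$

## III. Near-Optimal Invariant Controller Design

Section III-A constructs a gain with a guaranteed cost. Section III-B bounds this cost by $V_{\rm nom}$ and $V_{\rm sw}$. Section III-C shows that even the clairvoyant LQR must pay a fixed fraction of $V_{\rm sw}$. Section III-D combines these facts, and Section III-E treats distributed implementation.

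### A. A Gain with Guaranteed Cost

Let
$$A_0=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad B_0=\begin{bmatrix}0\\I\end{bmatrix},\qquad H=\begin{bmatrix}L&D\end{bmatrix}.$$
Let $P\succ0$ be the stabilizing solution of
$$A_0^\top P+PA_0-\tfrac12PB_0B_0^\top P+Q+2H^\top H=0. \tag{4}$$
By standard LQR theory,
$$x_0^\top Px_0=\min\int_0^\infty\big(x^\top Qx+2|Hx|^2+2|\ddot\theta|^2\big)\,dt, \tag{5}$$
where the minimum is over curves $x=(\theta;\dot\theta)$ starting at $x_0$. Our gain is
$$K^\star=H-\tfrac12B_0^\top P .$$
It depends on $\mathcal M$ only through $\bar M$. The following is the argument of [9], [10] in our setting.

**Proposition III.1** *(Guaranteed cost):* The function $x^\top Px$ is a common Lyapunov function for (1) with $u=K^\star x$, and $V_{K^\star}(x_0)\le x_0^\top Px_0$.

*Proof:* Put $w=u-Hx=-\frac12B_0^\top Px$, so that $\dot x=A_0x+B_0M^{-1}w$. By (4) and $M^{-1}\succeq I$,
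$$\begin{aligned}\tfrac{d}{dt}x^\top Px&=2|w|^2-x^\top Qx-2|Hx|^2-4w^\top M^{-1}w\\&\le-x^\top Qx-2|Hx|^2-2|w|^2\le-x^\top Qx-|u|^2 .\end{aligned}$$
Integration gives the bound. ∎

### B. Comparison with the Nominal Regulator

The nominal optimal trajectory may oscillate for a long time, which is expensive in (5). Filtering each component separately would remove the oscillations, but could greatly increase the state cost when $Q_1,Q_2$ do not commute with $L$. We instead average over dilations of time, which acts on all components in the same way.

**Proposition III.2** *(Splitting of the guaranteed cost):* For all $x_0$,
$$x_0^\top Px_0\le2400\,V_{\rm nom}(x_0)+200\,V_{\rm sw}(x_0).$$

*Proof:* Let $\theta$ be the optimal trajectory for $M\equiv I$. It is smooth, it satisfies $\ddot\theta+L\theta=v$, and $\|v\|^2\le2V_{\rm nom}$ by (2). For $j\in\{0,1,2\}$ define
$$(\mathcal A_jf)(t)=\int_{1/2}^{3/2}\alpha^jf(\alpha t)\,d\alpha .$$
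Jensen's inequality gives $\|\mathcal A_jf\|^2\le\|f\|^2\int_{1/2}^{3/2}\alpha^{2j-1}d\alpha\le2\|f\|^2$.

Set $\tilde\theta=\mathcal A_0\theta$. Its derivatives are $\tilde\omega=\mathcal A_1\omega$ and $\ddot{\tilde\theta}=\mathcal A_2v-\mathcal A_2L\theta$. Since $\int d\alpha=\int\alpha\,d\alpha=1$, the curve $\tilde x=(\tilde\theta;\tilde\omega)$ starts at $x_0$.

We next estimate $\mathcal A_jL\theta$. For $\nu>0$ and some phase $\varphi$,
$$\nu^2\theta_\nu(t)=\nu\sqrt{E_\nu(0)}\cos(\nu t+\varphi)+\nu\int_0^t\sin(\nu(t-\tau))\,v_\nu(\tau)\,d\tau .$$
For any interval $\mathcal I\subseteq[1/2,3/2]$ and any phase $\varphi'$, the second mean value theorem gives
$$\Big|\int_{\mathcal I}\alpha^j\cos(\nu t\alpha+\varphi')\,d\alpha\Big|\le(3/2)^j\min\Big\{1,\frac2{\nu t}\Big\}.$$
Exchanging the order of integration in the forced term, we obtain
$$|\mathcal A_j(\nu^2\theta_\nu)(t)|\le(3/2)^j\Big(\nu\sqrt{E_\nu(0)}\min\Big\{1,\frac2{\nu t}\Big\}+\frac2t\int_0^{3t/2}|v_\nu|\Big).$$
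The first term in parentheses has squared $L^2$ norm $4\nu E_\nu(0)$. By Hardy's inequality, $\|t^{-1}\int_0^tf\|\le2\|f\|$, the second has squared norm at most $24\|v_\nu\|^2$. Summing over components,
$$\|\mathcal A_jL\theta\|^2\le(3/2)^{2j}X,\qquad X=8V_{\rm sw}+96V_{\rm nom}.$$

Insert $\tilde x$ in (5) and use $D^2\preceq Q_2$:
$$\begin{aligned}x_0^\top Px_0&\le5\|Q^{1/2}\tilde x\|^2+4\|\mathcal A_0L\theta\|^2+4\|\mathcal A_2v\|^2+4\|\mathcal A_2L\theta\|^2\\&\le26V_{\rm nom}+\tfrac{97}4X=2354V_{\rm nom}+194V_{\rm sw}.\end{aligned}$$
This proves the claim. ∎

### C. The Cost of Switching under Full Preview

A periodic signal resonates only with certain bands of frequencies, whereas $x_0$ may be spread over arbitrarily many scales. Moreover, switching that amplifies one component may drain another, and a clairvoyant controller can wait for this to happen. We address both difficulties with a random signal whose holding times grow geometrically.

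**Proposition III.3** *(Unavoidable switching cost):* There is $c(\kappa)>0$ such that, for every $x_0$, some signal with values in $\{I,I/\kappa\}$ satisfies
$$J^*(x_0,M)\ge c(\kappa)\,V_{\rm sw}(x_0).$$
The number $1/c(\kappa)$ is bounded by a polynomial in $\kappa$ and $1/(\kappa-1)$.

*Proof:* *Step 1: the signal.* Put $s=\kappa^{1/4}$ and
$$\beta_0=\frac1\pi\int_0^\pi(s^2\cos^2\phi+s^{-2}\sin^2\phi)^{-1/2}d\phi .$$
By Gauss's formula, $1/\beta_0$ is the arithmetic-geometric mean of $s$ and $1/s$. Hence $1/\beta_0\ge\sqrt{(s+1/s)/2}>1$. Define
$$\beta=\frac{1+\beta_0}2,\qquad N=\frac{2\pi}{1-\beta_0},\qquad Y_0=\frac8{1-\beta}.$$
Then $(1+\pi/N)\beta_0\le\beta<1$ and $1+\pi/N\le3/2$. Let $p$ be the least positive integer with $\beta^p\sqrt{16\kappa Np}\le1/2$. Let $\Lambda$ be the power of two in $[8\kappa Np,16\kappa Np)$. The numbers $N,Y_0,p,\Lambda$ are polynomially bounded in $\kappa$ and $1/(\kappa-1)$.

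Draw $i$ uniformly from $\{0,\dots,\log_2\Lambda-1\}$ and set
$$\ell_j=2^i\Lambda^{\lfloor j/p\rfloor}N/\Omega,\qquad j\ge0 .$$
Given $i$, draw independent holding times $h_j$ uniformly from $[\ell_j,2\ell_j]$. Put $t_0=0$ and $t_{j+1}=t_j+h_j$. On $[t_j,t_{j+1})$ let $M=I/\gamma$, where $\gamma=1$ for even $j$ and $\gamma=\kappa$ for odd $j$.

Fix a component with $\nu>0$ and $E=E_\nu(0)>0$. Exactly one value of $i$ admits an integer $q\ge0$ with $2^i\Lambda^q\nu\in[\Omega,2\Omega)$. Condition on this value, and put $j_0=pq$. Then
$$N\le\nu\ell_{j_0}<2N,\qquad \nu t_{j_0}\le\frac{2p\,\nu\ell_{j_0}}{\Lambda-1}\le\frac1\kappa. \tag{6}$$

*Step 2: a decaying test solution.* If $\ddot\psi=-\gamma\nu^2\psi$, then (3) gives, for every input,
$$\tfrac d{dt}(\psi\omega_\nu-\dot\psi\theta_\nu)=\gamma\psi v_\nu. \tag{7}$$
Write $\zeta=(\psi;\dot\psi/\nu)$ and $z=\operatorname{diag}(\gamma^{1/4},\gamma^{-1/4})\zeta$. Between switches, $z$ rotates at angular speed $\nu\sqrt\gamma$. At a switch it is multiplied by $\operatorname{diag}(s,1/s)$ or its inverse.

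Fix $l>j_0$ and solve backward from $z(t_l^-)=(1;0)$. For $j<l$, let $r_j$ be the value of $|z|$ on $[t_j,t_{j+1})$, and let $\phi_j$ be the angle of $z(t_j^+)$. This angle depends only on $h_j,\dots,h_{l-1}$, and for $j\ge1$,
$$r_j/r_{j-1}=(s^{\pm2}\cos^2\phi_j+s^{\mp2}\sin^2\phi_j)^{-1/2}.$$
For $j\ge j_0$, given all holding times other than $h_j$, the angle $\phi_j$ is uniform on an interval of length at least $N$. Thus every nonnegative $\pi$-periodic function $f$ satisfies
$$\mathbb E\big[f(\phi_j)\mid h_{j'},\,j'\ne j\big]\le\Big(1+\frac\pi N\Big)\frac1\pi\int_0^\pi f. \tag{8}$$

Write $r_j/r_{j_0}$ as a product of consecutive ratios, and integrate out $h_{j_0+1},\dots,h_j$ in this order. At each stage only one remaining factor depends on the variable being integrated. By (8),
$$\mathbb E[r_j/r_{j_0}]\le\beta^{j-j_0}.$$
Consequently $Y=\sum_{j=j_0}^{l-1}(\ell_j/\ell_{j_0})^{1/2}\,r_j/r_{j_0}$ satisfies
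$$\mathbb EY\le\frac1{1-\beta}\sum_{q'\ge0}(\beta^p\sqrt\Lambda)^{q'}\le\frac2{1-\beta}.$$
By Markov's inequality, $Y\le Y_0$ with probability at least $3/4$.

Rescale $\psi$ so that $r_{j_0}=1$. Since $|\dot\zeta|\le\kappa\nu|\zeta|$, (6) shows that the transition matrices of $\zeta$ within $[0,t_{j_0}]$ have norm less than 3, in both time directions. Hence $|\psi|\le3s$ on that interval. On the event $Y\le Y_0$ we therefore have
$$\int_0^{t_l}\psi^2\le\frac9\nu+2\ell_{j_0}Y^2\le\frac{5NY_0^2}\nu,\qquad|\zeta(t_l)|\le sY_0. \tag{9}$$

*Step 3: overlap with the initial state.* Propagating from $t_{j_0}$ back to $0$ gives
$$(\psi\omega_\nu-\dot\psi\theta_\nu)(0)=\zeta(0)^\top(\omega_\nu(0);-\nu\theta_\nu(0))=z(t_{j_0}^+)^\top y.$$
The vector $y$ depends only on $x_0$ and $h_0,\dots,h_{j_0-1}$, and $|y|\ge\sqrt E/(3s)$. By (8), the probability that $|\cos(\phi_{j_0}-\arg y)|<1/4$ is at most $\frac3\pi\arcsin\frac14<\frac14$. Thus, with probability at least $1/2$, both (9) and
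$$|(\psi\omega_\nu-\dot\psi\theta_\nu)(0)|\ge\frac{\sqrt E}{12s} \tag{10}$$
hold. Call this event $\mathcal E_l$. It does not depend on the input.

*Step 4: conclusion.* Each $\mathcal E_l$ has probability at least $1/2$, so infinitely many of them occur with probability at least $1/2$. Take such a signal and any input of finite cost. Then $x,\dot x\in L^2$, so $x(t)\to0$. Integrating (7) and using (9) and (10), we find for infinitely many $l$ that
$$\frac{\sqrt E}{12s}\le sY_0\sqrt{E_\nu(t_l)}+\kappa Y_0\sqrt{5N/\nu}\;\|v_\nu\| .$$
Letting $l\to\infty$ yields
$$\|v_\nu\|^2\ge\frac{\nu E}{720\kappa^3NY_0^2}.$$

Now remove the conditioning on $i$. The last bound holds for all finite-cost inputs on an event $\mathcal F_\nu$ of probability at least $1/(2\log_2\Lambda)$. By (2),
$$J^*(x_0,M)\ge\frac{\sum_\nu\mathbf 1_{\mathcal F_\nu}\,\nu E_\nu(0)}{1440\kappa^3NY_0^2}.$$
For some realization the right side is at least its mean. This proves the claim with $1/c=2880\kappa^3NY_0^2\log_2\Lambda$. ∎

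### D. Near-Optimality for the Switched System

**Theorem III.4** *(The price of invariance is independent of the network):* Under Assumptions 1 and 2, there is $C(\kappa)$ such that, for every $x_0$,
$$V^*(x_0)\le V_{K^\star}(x_0)\le x_0^\top Px_0\le2400\big(V_{\rm nom}(x_0)+V_{\rm sw}(x_0)\big)\le C(\kappa)\,V^*(x_0).$$
In particular, $\rho(K^\star)\le C(\kappa)$. The constant depends only on $\kappa$ and is bounded by a polynomial in $\kappa$ and $1/(\kappa-1)$.

*Proof:* The first inequality holds by definition. The next two follow from Propositions III.1 and III.2. The constant signal gives $V_{\rm nom}\le V^*$, and Proposition III.3 gives $V_{\rm sw}\le V^*/c$. Take $C=2400(1+1/c)$. ∎

The pair $(K^\star,P)$ satisfies the common Lyapunov constraints of [1]. Linearity, invariance and the quadratic certificate therefore lose, together, only a bounded factor. The theorem also shows that the additional term $V_{\rm sw}$ is set by the network and does not involve $Q$.

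**Remark 1** *(Other weights):* Suppose only that $I\preceq R\preceq\chi I$ and $D^2\preceq\chi Q_2$ for some $\chi\ge1$. Design the gain for the weights $I$ and $\operatorname{diag}(Q_1,\chi Q_2)$. The two costs differ by a factor of at most $\chi$ in either direction, so the price is at most $\chi^2C(\kappa)$. •

The constant $C(\kappa)$ is very large, and we have not optimized it. For certain frequency disturbances, constant and periodic signals give small factors.

**Proposition III.5** *(Explicit factors):* Let $x_0=(0;\omega_0)$.

1. If $Q_2\succeq4L$ and $Q_2\succeq18D^2$, then $V_{K^\star}(x_0)\le3V^*(x_0)$.
2. If $D=0$, $Q_1=aI$, $Q_2=bI$ and $3\le\kappa\le6$, then $\sup_{|\omega_0|=1}V_{K^\star}(x_0)\le10\sup_{|\omega_0|=1}V^*(x_0)$.

*Proof:* For the first claim, insert the nominal optimal trajectory in (5). Along it, $2|Hx|^2+2|\ddot\theta|^2=2|u|^2-4\dot\omega^\top Hx$. Integration by parts gives
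$$-4\int_0^\infty\dot\omega^\top Hx=4\int_0^\infty\omega^\top L\omega+2\omega_0^\top D\omega_0 .$$
Hence $x_0^\top Px_0\le2V_{\rm nom}+2\omega_0^\top D\omega_0$. The integrand in (5) is at least $-2\sqrt2\,\dot\omega^\top Q_2^{1/2}\omega$. By monotonicity of the matrix square root,
$$x_0^\top Px_0\ge\sqrt2\,\omega_0^\top Q_2^{1/2}\omega_0\ge6\,\omega_0^\top D\omega_0.$$
Together these give $x_0^\top Px_0\le3V_{\rm nom}\le3V^*$.

For the second claim, (4) decouples in the eigenbasis of $L$. It thus suffices to prove $x_0^\top Px_0\le10V^*(x_0)$ when $\omega_0$ is a unit eigenvector, with eigenvalue $\nu^2$. The $2\times2$ Riccati equations give
$$V_{\rm nom}^2=b+2\sqrt{a+\nu^4}-2\nu^2,\qquad(x_0^\top Px_0)^2=2b+8\sqrt{a/2+\nu^4}\le4V_{\rm nom}^2+8\nu^2 .$$
If $\nu>0$, consider the periodic signal that takes
$$\gamma=1\text{ for time }\frac\pi{2\nu},\quad\text{then }\gamma=\kappa\text{ for time }\frac\pi{2\nu\sqrt\kappa}. \tag{11}$$
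Its period map on $(\psi;\dot\psi)$ is $-\operatorname{diag}(\kappa^{-1/2},\kappa^{1/2})$. The solution starting at $(1;0)$ decays, and
$$\|\gamma\psi\|^2=\frac\pi{4\nu}\,\frac{1+\sqrt\kappa}{1-1/\kappa}=\frac{\pi\kappa}{4\nu(\sqrt\kappa-1)}\le\frac{3.3}\nu .$$
By (7), every finite-cost input has $\|u\|^2\ge\nu/3.3$. Hence $\nu\le3.3V^*$, and the claim follows from $4+8(3.3)^2<100$. ∎

### E. Distributed Implementation

A gain $[K_1\ K_2]$ has *radius* $k$ if the $(i,j)$ entries of $K_1$ and $K_2$ vanish whenever nodes $i$ and $j$ are more than $k$ lines apart. Here we take $Q_1=aI$ and $Q_2=bI$, which in the original coordinates means state weights proportional to $\bar M$. Put $\sigma=(b+\sqrt a)^{1/2}$. With $T_j$ the Chebyshev polynomials, define
$$f_k(\lambda)=2\Omega\sum_{j=1}^k\frac{1-T_j(1-2\lambda/\Omega^2)}{j^2},\qquad\eta=\max\Big\{1,\sqrt{\frac\Omega{k\sigma}}\Big\}.$$

**Corollary III.6** *(Near-optimal distributed controller):* For these weights and every $k\ge1$, the controller
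$$u=-\sqrt a\,\theta-(G-D)\omega,\qquad G=2\eta\,(\sigma I+f_k(L)), \tag{12}$$
has radius $k$ and admits a common quadratic Lyapunov function. Its price is at most $C'(\kappa)\eta$, where $C'$ depends only on $\kappa$. In particular, radius $\lceil\Omega/\sigma\rceil$ suffices for a network-independent price.

*Proof:* The radius is $k$ because $f_k$ has degree $k$. Write $\sqrt\lambda=\Omega\sin\varphi$ with $0<\varphi\le\pi/2$. Then $f_k(\lambda)=4\Omega\sum_{j\le k}\sin^2(j\varphi)/j^2$. The corresponding infinite sum equals $\varphi(\pi-\varphi)/2$. Each term with $j\varphi\le\pi/2$ is at least $4\varphi^2/\pi^2$, and there are at least $\min\{k,\pi/(4\varphi)\}$ such terms. Therefore
$$\min\{k\lambda/\Omega,\sqrt\lambda\}\le f_k(\lambda)\le10\sqrt\lambda\qquad(0\le\lambda\le\Omega^2).$$
Let $F=L+\sqrt aI$ and $S=(\sigma^2I+L)^{1/2}=(bI+F)^{1/2}$. Since $(\sigma+k\lambda/\Omega)^2\ge(\sigma^2+\lambda)/\eta^2$, we obtain $2S\preceq G\preceq22\eta S$.

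For any function $G\succ0$ of $L$ with $G^2\succeq2F$, define
$$U_G(x)=\theta^\top FG\theta+\omega^\top G\omega,\qquad W_G(x)=U_G(x)+2\theta^\top F\omega .$$
Working componentwise gives $|2\theta^\top F\omega|\le U_G/\sqrt2$, so $U_G/4\le W_G\le2U_G$.

Suppose $G\succeq2S$ and apply the feedback in (12) with this $G$. Then $M\dot\omega=w$ with $w=-F\theta-G\omega$, and
$$\dot W_G\le2\theta^\top FG\omega+2\omega^\top F\omega-|w|^2\le-|F\theta|^2-\tfrac12|G\omega|^2 .$$
The running cost is at most $4a|\theta|^2+4b|\omega|^2+3|G\omega|^2\le4|F\theta|^2+4|G\omega|^2$. Hence this gain $K$ satisfies
$$V_K\le8W_G\le16U_G. \tag{13}$$

It remains to bound $U_S$ by $V^*$. Since $F\theta=\sqrt a\theta+Hx-D\omega$, the integrand in (5) is at least one quarter of $|F\theta|^2+b|\omega|^2+|\ddot\theta|^2$. With $G_0=(bI+2F)^{1/2}\succeq S$, the latter expression equals
$$|\ddot\theta+F\theta+G_0\omega|^2-\dot W_{G_0}.$$
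Thus $x^\top Px\ge W_{G_0}/4\ge U_S/16$. Combine this with (13), $U_G\le22\eta U_S$ and Theorem III.4. ∎

## IV. Limits of Imitation and of Local Control

This section shows, on undamped networks, why the results above take the form they do. First, Theorem III.4 compares two worst cases. Exact imitation of the clairvoyant LQR would give a comparison for each signal separately, and this is out of reach even approximately.

Call a deterministic controller *causal* if, for every $\tau$, its input on $[0,\tau)$ depends only on $x_0$ and the signal on $[0,\tau)$.

**Proposition IV.1** *(No signal-by-signal guarantee):* Let $D=0$ and $Q=\epsilon I$. Let $x_0=(0;e)$, where $e$ is a unit eigenvector of $L$ with eigenvalue $\nu^2>0$. Then the infimum over causal controllers of $\sup_MJ(x_0,M,u)/J^*(x_0,M)$ tends to infinity as $\epsilon\to0$.

*Proof:* Let $\tau$ be a positive multiple of $2\pi/\nu$. If $M=I$ on $[0,\tau)$, the input $-(2/\tau)\cos(\nu t)e$ steers $x_0$ to the origin at time $\tau$. Every such signal therefore has $J^*\le2/\tau+O(\epsilon)$ for fixed $\tau$. Since $\tau$ is arbitrary, $J^*(x_0,I)\to0$ as $\epsilon\to0$.

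Suppose causal controllers achieve a ratio at most $\bar\rho<\infty$ along a sequence $\epsilon\to0$. Under $M\equiv I$ their input energy tends to zero, so $x(\tau)\to x_0$. After time $\tau$, continue with the signal that Proposition III.3 provides for $x(\tau)$. By causality, the cost is at least $cV_{\rm sw}(x(\tau))$, which tends to $c\nu$. Hence $c\nu\le2\bar\rho/\tau$, which fails for large $\tau$. ∎

We now turn to communication. Local gains suffice for stability [1]. With constant inertia, no damping and no angle penalty, local droop is even optimal (cf. [16]). Under switching, translation-invariant gains need a radius of order $\Omega/\sigma$ to keep the price bounded.

**Proposition IV.2** *(Necessary communication radius):* Let $D=0$, $Q_1=aI$ and $Q_2=bI$. For all $a,b,\Omega>0$ and $k\ge1$, there is a uniform ring with $\lambda_{\max}(L)=\Omega^2$ on which every gain of radius $k$ with circulant $K_1,K_2$ satisfies
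$$\rho(K)\ge c'(\kappa)\Big(\frac\Omega{k\sigma}\Big)^{1/4},$$
where $c'(\kappa)>0$ depends only on $\kappa$.

*Proof:* Put $\Gamma=\Omega/(k\sigma)$. Since $\rho\ge1$, we may assume $\Gamma\ge64$ and $\rho=\rho(K)<\infty$. Take an even $n\in[k\sqrt\Gamma,2k\sqrt\Gamma]$ and line weights $\Omega^2/4$.

For $\xi\in(\pi/n)\mathbb Z$, the vector $(\exp(2\mathrm ij\xi))_j$ is an eigenvector of $L$ with $\nu=\Omega|\sin\xi|$. It is also an eigenvector of $K_1$ and $K_2$, with eigenvalues $k_1(\xi)$ and $k_2(\xi)$. The function $g=-\operatorname{Re}k_2$ is a real combination of $\cos2j\xi$ for $0\le j\le k$. The smallest positive $\nu$ is $\nu_1=\Omega\sin(\pi/n)\ge\sigma\sqrt\Gamma$.

Taking $G=2S$ in (13) gives $V^*\le32(\theta^\top S^3\theta+\omega^\top S\omega)$. For each fixed signal the cost of $K$ is a quadratic form, so the resulting bound on it extends to complex states. Put $\mu=(\sigma^2+\nu^2)^{1/2}$. For $M\equiv I$, the closed-loop matrix $A$ and cost matrix $\Pi\succ0$ of the component $\xi$ satisfy
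$$A^*\Pi+\Pi A+\operatorname{diag}(a,b)+[k_1\ k_2]^*[k_1\ k_2]=0,\qquad\Pi\preceq32\rho\operatorname{diag}(\mu^3,\mu).$$
Multiply the equation by $\Pi^{-1}$ and take traces. Since $\operatorname{tr}A=k_2$,
$$64\rho\,g\ge|k_1|^2/\mu^3+|k_2|^2/\mu. \tag{14}$$
In particular, $0\le g\le64\rho\mu$ at every grid point.

Now apply the signal (11) with $\nu=\nu_1$. In the coordinates $(\nu\theta_\nu;\omega_\nu)$, the closed-loop period map depends only on $\kappa$ and, continuously, on $(k_1/\nu^2,k_2/\nu)$. At zero gain its spectral radius is $\sqrt\kappa>1$. Finite cost therefore forces $|k_1|^2/\nu^4+|k_2|^2/\nu^2\ge\delta$ for some $\delta(\kappa)>0$. As $\mu\le\sqrt2\nu_1$, (14) gives
$$g(\pi/n)\ge\frac{\delta\nu_1}{192\rho}. \tag{15}$$

Finally, $h(\xi)=(g(\xi)-g(0))/\sin\xi$ is a trigonometric polynomial of degree less than $2k$ that vanishes at multiples of $\pi$. At the other grid points $\mu\le\sqrt2\nu$, so $|h|\le96\rho\Omega$ on the whole grid. Bernstein's inequality gives $\sup|h'|\le2k\sup|h|$. Every point lies within $\pi/(2n)$ of the grid and $n\ge8k$, so $\sup|h|\le192\rho\Omega$. Applying Bernstein's inequality again on $[0,\pi/n]$,
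$$g(\pi/n)\le64\rho\sigma+384\pi\rho\,\nu_1k/n\le1300\rho\,\nu_1/\sqrt\Gamma .$$
With (15), this yields $\rho^2\ge\delta\sqrt\Gamma/(192\cdot1300)$. ∎

## V. Conclusions and Future Work

For fully actuated linear swing networks under Assumptions 1 and 2, one Riccati equation gives an invariant controller whose worst-case cost is within a network-independent factor of that of the clairvoyant LQR. Up to such a factor, this cost is the nominal LQR cost plus a term given by the square root of the Laplacian. For state weights proportional to the largest inertias, a radius of order $\Omega/\sigma$ preserves the guarantee.

The best value of $C(\kappa)$ remains unknown. The lower bound on the radius covers only translation-invariant gains, and the exponents $1/2$ and $1/4$ for smaller radii do not match. Networks in which some nodes have fixed inertia, and nonlinear AC power flows, also remain open.
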